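# Tight Bounds on Plant Experiments versus Constraint Violation in Real-Time Optimization with Plant-Model Mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract**

Trust-region methods for real-time optimization (RTO) may violate the plant constraints, while feasible-side methods are slowed by conservative bounds on the plant-model mismatch. This paper determines how much of this trade-off is unavoidable. We consider smooth nonconvex plants, convex models, a feasible start, and noise-free values and gradients. An algorithm must keep every violation below $\delta$ whenever the mismatch has curvature at most $M$. It is timed on plants whose mismatch has curvature at most $L\le M$. For small $\varepsilon$, the worst-case number of experiments needed to reach an $\varepsilon$-KKT point, over all input dimensions, is of order

$$\frac{LF}{\varepsilon^2}+\frac F\varepsilon\sqrt{\frac{M}{\delta+\min(\zeta,\kappa\varepsilon/L)}}.$$

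Here $F$ is the initial optimality gap, and $\kappa$ and $\zeta$ are the slope and interior margin of a uniform constraint qualification. The implied constants depend only on a multiplier bound. The upper bound comes from a deterministic composite-step method. The lower bound also covers randomized algorithms that exceed the tolerance with probability $0.1$. With a positive margin, exact feasibility costs an additive term of order $\sqrt M\varepsilon^{-3/2}$, whereas a guarantee of monotone cost requires at least order $M\varepsilon^{-2}$ experiments.

**Keywords:** real-time optimization, composite step, feasible-side convergence, lower bound, plant-model mismatch

## 1 | INTRODUCTION

Each set point tried by an RTO system occupies the plant until it settles, and an infeasible set point can spoil product or damage equipment. An operator therefore wants few experiments and small violations. Modifier adaptation [9] corrects an inaccurate model with measured values and gradients, but by itself it controls neither quantity.

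Two kinds of safeguard are in use. Feasible-side schemes [5, 10] certify each move with global bounds on the plant. Trust-region schemes try a move and judge it afterwards. Zhang, Li, Wang and Shao [14] proved global convergence of a composite-step trust-region method for constrained RTO. In their reactor study it was faster than the scheme of [10], but it violated a constraint slightly. They attributed the slowness of the feasible-side scheme to its conservative quadratic terms. This raises the question of whether any method can keep the speed and remove the violations.

Earlier work addresses parts of this question. (1) *Unrestricted experiments.* Exact-penalty methods need $O(\varepsilon^{-2})$ evaluations when the penalty stays bounded [7]. This order is necessary without constraints [6], and it persists under higher-order smoothness for a known feasible set [15]. (2) *Feasible iterates.* Quadratic inner approximations underlie [2, 8, 10], and [13] gives a related feasible method. Bounds of $O(\varepsilon^{-2})$ iterations or outer iterations appear in [8, 12], with constants that depend on the smoothness bound used for safety. Barrier methods are analyzed in [11]. (3) *Certificates and back-offs.* Their use in experimental optimization is developed in [3, 4]. We know of no published lower bound that separates the curvature a plant has from the curvature an algorithm must guard against.

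This paper proves matching bounds for that problem, under the assumptions of Section 2. The formula in the abstract has a simple reading. The input may have to travel a distance $F/\varepsilon$. With slack $S$ in the constraints, a certified move has length about $\sqrt{S/M}$. The slack comes from the tolerance $\delta$ and from backing away from the constraints.

The main point is that **a back-off larger than $\kappa\varepsilon/L$ is useless in the worst case, even when the feasible set is a half-space**. To prove this, we construct a cost whose new descent directions can be measured only close to the constraint.

There are three consequences for the comparison made in [14].

- Under the constraint qualification of [14], which has no interior margin, exactly feasible methods have no uniform bound on the number of experiments. The unrestricted order $LF/\varepsilon^2$ is attainable exactly when $\delta$ is at least of order $M\varepsilon^2/L^2$.
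- With a fixed positive margin, the unrestricted order is attainable with no violation as $\varepsilon\to0$, for any fixed $M$.
- A method that guarantees a monotone plant cost, as [10] does, loses a factor of at least order $M/L$.

Section 2 defines the problem, and Section 3 gives the algorithm. Section 4 proves the upper and lower bounds. Section 5 works out the three cases above, and Section 6 concludes.

## 2 | PRELIMINARIES

### 2.1 | Plant and model

The plant problem is

$$\min_{u\in\mathbb R^n}\ \phi_p(u)\qquad s.t.\quad h_p(u):=\max_{1\le i\le n_g}g_{p,i}(u)\le0. \tag{1}$$

An *experiment* at $v$ returns the values and gradients of $\phi_p$ and all $g_{p,i}$ at $v$. A known model consists of convex $C^2$ functions $\phi_m$ and $g_{m,i}$, whose curvature may be arbitrarily large. After an experiment at $v$, modifier adaptation gives

$$\phi_v(u)=\phi_m(u)+(\phi_p-\phi_m)(v)+\nabla(\phi_p-\phi_m)(v)^T(u-v).$$

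The functions $g_{v,i}$ are defined in the same way, and $h_v=\max_i g_{v,i}$. All of them are convex. Norms are Euclidean, and $a^+=\max(a,0)$.

### 2.2 | Assumptions

Fix $F,\kappa>0$, $\zeta\ge0$ and $\Lambda\ge1$. For a given model, $\mathcal P(L)$ is the class of $C^2$ plants with the following properties.

**B1-Mismatch.** The functions $\phi_p-\phi_m$ and $g_{p,i}-g_{m,i}$ have $L$-Lipschitz gradients.

**B2-Initial point.** We have $h_p(0)\le0$, and $\phi_p(u)+\Lambda h_p(u)^+\ge\phi_p(0)-F$ for all $u$.

**B3-Constraint qualification.** For every $u$ there is a vector $d$ with $\|d\|\le1$ such that

$$\nabla\phi_p(u)^Td\le\Lambda\kappa,\qquad \nabla g_{p,i}(u)^Td\le-\kappa\quad\text{whenever } g_{p,i}(u)>-\zeta .$$

**Remark 1: The margin.** For $\zeta=0$, the constraint condition in B3 concerns only violated constraints, as does the uniform part of Assumption A4 in [14]. Positive margins are used in [11, 12]. Any bound on $\|\nabla\phi_p\|$ that is at least $\kappa$ can serve as $\Lambda\kappa$, and $\Lambda$ plays the role of a multiplier bound.

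Under B1, the adapted cost satisfies

$$|\phi_p(u)-\phi_v(u)|\le\tfrac L2\|u-v\|^2,\qquad\|\nabla\phi_p(u)-\nabla\phi_v(u)\|\le L\|u-v\|. \tag{2}$$

Both inequalities hold for each constraint, and the first also holds for $h_p-h_v$.

### 2.3 | Counting experiments

**Definition 1: Approximate KKT point.** A point $u$ is an $(\varepsilon,\varepsilon_c)$-KKT point if $h_p(u)\le\varepsilon_c$ and some $\lambda\ge0$ satisfies

$$\Big\|\nabla\phi_p(u)+\sum_i\lambda_i\nabla g_{p,i}(u)\Big\|\le\varepsilon,\qquad\sum_i\lambda_i\,(-g_{p,i}(u))^+\le\varepsilon_c .$$

An algorithm makes its first experiment at $0$. It chooses each later experiment measurably from the model, the constants, the earlier measurements and a random seed. Computation on the model is free. This includes the methods of [10, 14].

**Definition 2: Worst-case count.** Let $0<L\le M$ and $\delta\ge0$. Then $N^*$ is the least $N$ such that, for every convex model with any $n$ and $n_g$, some algorithm has both of the following properties.

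- **Safety.** On each plant in $\mathcal P(M)$, with probability at least $0.9$, all experiments satisfy $h_p\le\delta$.
- **Success.** On each plant in $\mathcal P(L)$, with probability at least $0.9$, one of the first $N$ experiments is an $(\varepsilon,\varepsilon_c)$-KKT point.

Thus $M$ is the bound that the operator can certify, and $L$ describes the plant actually met. We write

$$S=\delta+\min\Big(\zeta,\frac{\kappa\varepsilon}L\Big),\qquad \mathcal N=\frac{LF}{\varepsilon^2}+\frac F\varepsilon\sqrt{\frac MS}, \tag{3}$$

with $\mathcal N=\infty$ if $S=0$.

## 3 | A CERTIFIED COMPOSITE-STEP METHOD

### 3.1 | Algorithm description

As in [14], a normal step lowers the constraints and a tangential step lowers the cost. Here the two steps produce separate sequences. The *targets* $u_k$ follow the constraint boundary, and only the first and last are applied to the plant. The plant visits *anchors* $v_k$, which stay near the targets but have more slack.

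The plant is moved by the following procedure.

**Walk$(v,v',B)$.** The point $v$ has been measured, and $B>0$. Set

$$J=1+\big\lfloor2\|v'-v\|\sqrt{M/B}\big\rfloor,\qquad p_j=v+(j/J)^2(v'-v).$$

For $j=1,\dots,J$, make an experiment at $p_j$ provided that

$$h_{p_{j-1}}(p_j)+\tfrac M2\|p_j-p_{j-1}\|^2\le\delta. \tag{4}$$

If (4) fails, stop the whole algorithm. Test (4) is the quadratic certificate of [2, 10] with tolerance $\delta$.

**Algorithm 1: Certified Composite-Step Method** (for $\delta+\zeta>0$)

**Step 0: Initialization.** Set

$$\alpha=\tfrac12\min\Big(\delta,\frac{\varepsilon^2}L\Big),\quad Z=\alpha+\zeta,\quad\Delta=\frac{\min(\varepsilon/L,\sqrt{Z/L})}{1000\Lambda},\quad e=5L\Delta^2,\quad b=\min\Big(\frac{\kappa\Delta}2,Z\Big).$$

Make an experiment at $u_0=v_{-1}=0$, and set $k\leftarrow0$.

**Step 1: Normal step.** Let $v_k$ minimize $h_{v_{k-1}}(v)$ subject to $\|v-u_k\|\le\Delta$. Execute Walk$(v_{k-1},v_k,(\delta+b)/2)$.

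**Step 2: Tangential step.** Compute

$$u_{k+1}\in\arg\min_u\ \phi_{v_k}(u)\qquad s.t.\quad h_{v_k}(u)\le\alpha-2e,\quad\|u-u_k\|\le\Delta. \tag{5}$$

Stop if this problem is infeasible.

**Step 3: Termination test.** If

$$\phi_{v_k}(u_k)-\phi_{v_k}(u_{k+1})\le\varepsilon\Delta/4, \tag{6}$$

execute Walk$(v_k,u_{k+1},(\delta+e)/2)$ and stop. Otherwise set $k\leftarrow k+1$ and return to Step 1.

### 3.2 | Implementation issues

Both subproblems are convex. Safety depends only on $M$, so wrong values of $L$, $\kappa$, $\zeta$ or $\Lambda$ cannot cause a violation above $\delta$. Remark 2 treats an unknown $L$. A nonconvex model with Hessians bounded by $\beta$ can be replaced by the zero model, at the price of adding $\beta$ to $L$ and $M$. The numerical constants are chosen for ease of proof.

## 4 | WORST-CASE NUMBER OF EXPERIMENTS

### 4.1 | Proof structure

Section 4.2 shows that each iteration gains a cost of order $\varepsilon\Delta$ and uses $O(1+\Delta\sqrt{M/S})$ experiments. Section 4.3 shows that a safe algorithm must sample most of the thin layers that it crosses near a constraint. It then gives two plants that force many such crossings. Section 4.4 combines the bounds.

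Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences. We assume

$$0<\varepsilon\le c_0\min(\kappa,LF/\kappa),\qquad \varepsilon^2/L\le\varepsilon_c\le\kappa\varepsilon/L, \tag{7}$$

where $c_0\le1$ is a sufficiently small absolute constant. In particular, $\varepsilon^2\le c_0^2LF$.

### 4.2 | Upper bound

**Lemma 1 (completion of a walk)** *Suppose that the plant is in $\mathcal P(M)$ and that $h_p(v+t(v'-v))\le\delta-tB$ for $0\le t\le1$. Then Walk$(v,v',B)$ passes every test (4).*

**Proof** We have $\|p_j-p_{j-1}\|\le2j\|v'-v\|/J^2$, so $M\|p_j-p_{j-1}\|^2\le(j/J)^2B$. By (2) with $M$ in place of $L$, the left side of (4) is at most $h_p(p_j)+M\|p_j-p_{j-1}\|^2\le\delta$. □

**Lemma 2 (a nearby point with slack)** *Suppose that B3 holds, $h_p(u)\le\alpha$ and $0<b\le\alpha+\zeta$. Then there is a point $u^\circ$ with*

$$\|u^\circ-u\|\le2b/\kappa,\qquad h_p(u^\circ)\le\alpha-b,\qquad\phi_p(u^\circ)\le\phi_p(u)+3\Lambda b .$$

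**Proof** Consider the pairs $(t,u')$ with $0\le t\le b$ that satisfy these three inequalities with $(t,u')$ in place of $(b,u^\circ)$. They form a compact set containing $(0,u)$. Choose a pair with maximal $t$, and suppose that $t<b$. Then $\alpha-t>-\zeta$.

Take $d$ from B3 at $u'$, and move to $u'+(2\tau/\kappa)d$. Each constraint equal to $\alpha-t$ decreases by at least $2\tau-o(\tau)$. The other constraints stay below $\alpha-t-\tau$ for small $\tau>0$. The cost increases by at most $2\Lambda\tau+o(\tau)$. This gives an admissible pair with parameter $t+\tau$, a contradiction. □

**Theorem 3 (upper bound)** *Suppose that (7) holds and $S>0$. On every plant in $\mathcal P(M)$, all experiments of Algorithm 1 satisfy $h_p\le\delta$. On every plant in $\mathcal P(L)$, the algorithm ends at an $(\varepsilon,\varepsilon^2/L)$-KKT point after at most $C_\Lambda\mathcal N$ experiments, where $C_\Lambda$ depends only on $\Lambda$.*

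**Proof** Safety follows from (4) and the model error bound for $\mathcal P(M)$. Now let the plant be in $\mathcal P(L)$. Step 0 and $\varepsilon\le\kappa$ give

$$\Lambda e\le\varepsilon\Delta/200,\qquad e\le b/100. \tag{8}$$

The model adapted at an anchor is used below only within distance $3\Delta$ of that anchor. By (2), its values there have error at most $e$.

*All steps can be carried out.* Assume that $h_p(u_k)\le\alpha$, $h_p(v_{k-1})\le\alpha$ and $\|u_k-v_{k-1}\|\le2\Delta$. These inequalities hold for $k=0$. Lemma 2 at $u_k$ gives a point $u^\circ$ within distance $\Delta$ of $u_k$. Hence $h_{v_{k-1}}(v_k)\le\alpha-b+e$. By convexity and (2),

$$h_p\big(v_{k-1}+t(v_k-v_{k-1})\big)\le\alpha-t(b-e)+t^2e\le\alpha-\frac{tb}2\le\delta-\frac{t(\delta+b)}2 .$$

By Lemma 1 the walk in Step 1 is completed. Also $h_p(v_k)\le\alpha$. Next,

$$h_{v_k}(u^\circ)\le\alpha-b+e\le(\alpha-2e)-b/2, \tag{9}$$

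so (5) is feasible. Its solution satisfies $h_p(u_{k+1})\le\alpha-e$ and $\|u_{k+1}-v_k\|\le2\Delta$. This closes the induction.

Both $v_k$ and $u_{k+1}$ satisfy $h_{v_k}\le\alpha-2e$. Thus $h_p\le\alpha-e\le\delta-(\delta+e)/2$ on the segment between them, and the walk in Step 3 is also completed.

*The last point is an approximate KKT point.* Suppose that (6) holds. By the Slater condition (9), there is $\lambda\ge0$, satisfying complementary slackness, such that $u_{k+1}$ minimizes

$$\mathcal L(u)=\phi_{v_k}(u)+\sum_i\lambda_i\big(g_{v_k,i}(u)-\alpha+2e\big)$$

on the ball $\|u-u_k\|\le\Delta$. Put $|\lambda|=\sum_i\lambda_i$. From $\mathcal L(u^\circ)\ge\mathcal L(u_{k+1})$, together with (6), (9) and Lemma 2,

$$|\lambda|\,b/2\le3\Lambda b+2e+\varepsilon\Delta/4 .$$

Hence $|\lambda|\le7\Lambda+\varepsilon\Delta/(2b)$, and (8) gives

$$(1+|\lambda|)\,e\le\varepsilon\Delta/20. \tag{10}$$

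Since $h_{v_k}(u_k)\le\alpha+e$,

$$\mathcal L(u_k)-\mathcal L(u_{k+1})\le\varepsilon\Delta/4+3|\lambda|e\le0.4\,\varepsilon\Delta .$$

If $\nabla\mathcal L(u_{k+1})\ne0$, then $u_k-u_{k+1}$ points along this gradient and has length $\Delta$. Convexity therefore gives $\|\nabla\mathcal L(u_{k+1})\|\le0.4\varepsilon$. By (2) and (10), the gradient of the plant Lagrangian differs from this by at most $2L\Delta(1+|\lambda|)\le\varepsilon/50$.

If $\lambda_i>0$, then $g_{p,i}(u_{k+1})\ge\alpha-3e\ge-3e$. The complementarity residual is thus at most $3|\lambda|e\le\varepsilon^2/L$. Finally, $h_p(u_{k+1})\le\alpha\le\varepsilon^2/L$.

*Number of experiments.* If (6) fails, then

$$\phi_p(u_k)-\phi_p(u_{k+1})\ge\varepsilon\Delta/4-2e\ge\varepsilon\Delta/5 .$$

By B2 and $\alpha\le F$, there are at most $1+10\Lambda F/(\varepsilon\Delta)$ iterations. Each walk in Step 1 uses at most $1+6\Delta\sqrt{2M/(\delta+b)}$ experiments.

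We have $Z\ge\varepsilon^2/(2L)$ or $Z\ge S/2$. Since $L\le M$,

$$1/\Delta\le C\Lambda\big(L/\varepsilon+\sqrt{M/S}\big).$$

If $Z<\varepsilon^2/L$, then $\kappa\sqrt{Z/L}\ge Z$. It follows in all cases that $b\ge\min(\kappa\varepsilon/L,Z)/(2000\Lambda)$, and so $\delta+b\ge S/(2000\Lambda)$. Since $F/(\varepsilon\Delta)\ge1$, Step 1 uses at most $C\Lambda^2\mathcal N$ experiments in total.

The final walk uses at most $1+4\Delta\sqrt{2M/(\delta+e)}$ experiments. By (7),

$$\frac{\Delta^2S}{\delta+e}\le\Delta^2+\frac{\kappa\varepsilon}{5L^2}\le\frac{2\kappa^2}{L^2}\le\frac{2F^2}{\varepsilon^2}.$$

This walk therefore uses at most $1+8\mathcal N$ experiments. □

**Remark 2: Unknown $L$.** Run Algorithm 1 from $0$ with the guesses $L_j=\min(2^j\kappa\varepsilon/F,M)$, for $j=0,1,\dots$. Cut each run off at the bound of Theorem 3 for its guess. Every run is safe, and the first guess with $L_j\ge L$ succeeds. The total is $O(\mathcal N\log(2LF/(\kappa\varepsilon)))$.

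For $\delta=0$, summing the geometric series leaves the logarithm only on the term $(F/\varepsilon)\sqrt{M/\zeta}$. For fixed $\zeta>0$, the total is then $O(\mathcal N)$ as $\varepsilon\to0$.

### 4.3 | Lower bound

Fix a nondecreasing $C^\infty$ function $\Gamma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. In this subsection, $N$ is any finite number admissible in Definition 2. For each model below, we consider an algorithm with the two properties in that definition.

#### 4.3.1 | Skipped layers

Let $P$ be a plant, $\xi$ a real function of the input, and $j\ge0$ an integer. *Layer $j$* is the set $\{j<\xi\le j+1\}$. A plant $P_j\in\mathcal P(M)$ is a *hazard* for this layer if it has two properties:

- It gives the same measurements as $P$ wherever $\xi\le j$.
- It violates $h_p\le\delta$ at every point with $\xi>j+1$ at which $P$ satisfies this inequality.

A run on $P$ *skips* layer $j$ if all its experiments satisfy $h_p\le\delta$, some experiment has $\xi>j$, and the first such experiment has $\xi>j+1$.

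**Lemma 4 (few layers are skipped)** *Consider finitely many layers of $P$, possibly defined by different functions $\xi$. If each has a hazard, then the probability that more than half of them are skipped is at most $0.2$.*

**Proof** Run the algorithm on $P$ and on a hazard $P_j$ with the same seed. The inputs agree up to and including the first one with $\xi>j$. If the run on $P$ skips layer $j$, this input violates the tolerance on $P_j$. Each layer is therefore skipped with probability at most $0.1$. Markov's inequality gives the claim. □

#### 4.3.2 | A narrow corridor

**Theorem 5 (effect of the margin)** *Under (7), $N^*\ge c\,(F/\varepsilon)\sqrt{M/(\delta+\zeta)}$. In particular, $N^*=\infty$ if $\delta=\zeta=0$. Affine models with two inputs and two constraints suffice.*

**Proof** Put $X=F/(4\varepsilon)$ and $\ell_0=2\varepsilon\|\Gamma'\|_\infty/L$. For any $\nu>\zeta$, define a plant with input $(x,w)$ by

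$$\phi_p=-2\varepsilon\int_0^x\Big(1-\Gamma\Big(\frac{y-X}{\ell_0}\Big)\Big)dy,\qquad g_{p,1}=\kappa w-\nu,\qquad g_{p,2}=-\kappa w-\nu. \tag{11}$$

The model has cost $-2\varepsilon x$ and the same constraints. B1 holds by the choice of $\ell_0$. B2 holds because $2\varepsilon(X+\ell_0)\le F$ for small $c_0$. The constraints sum to $-2\nu$, so at most one exceeds $-\zeta$. Hence B3 holds with $d=(0,\pm1)$. Every approximate KKT point has $x>X$.

Set $H=3(\delta+\nu)$, $\ell=\sqrt{H\|\Gamma''\|_\infty/M}$ and $\xi=x/\ell$. Obtain $P_j$ by adding $H\Gamma(\xi-j)$ to the first constraint and subtracting it from the second. The same checks give $P_j\in\mathcal P(M)$. If $\xi>j+1$ and $|\kappa w|\le\nu+\delta$, the first constraint of $P_j$ is at least $H-2\nu-\delta>\delta$. Thus $P_j$ is a hazard.

Let $K=\lfloor X/\ell\rfloor$. With probability at least $0.6$, the run is safe, succeeds within $N$ experiments, and skips at most half of the layers $0,\dots,K-1$. Each remaining layer then contains one of those $N$ experiments. Therefore

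$$N\ge\max(1,K/2)\ge(K+1)/3\ge X/(3\ell).$$

Letting $\nu\downarrow\zeta$ completes the proof. □

#### 4.3.3 | A cost that must be explored near the constraint

If the feasible set is a half-space, an algorithm can retreat far from the boundary and take long steps there. We now build a cost for which experiments far from the boundary reveal no new direction.

We start from the function of Carmon, Duchi, Hinder and Sidford [6]. Let $\Psi(s)=0$ for $s\le\frac12$ and $\Psi(s)=\exp(1-(2s-1)^{-2})$ otherwise. Let $\Phi(s)=\int_{-\infty}^s\exp((1-y^2)/2)\,dy$. For $z\in\mathbb R^T$, set

$$\psi(s,s')=\Psi(-s)\Phi(-s')-\Psi(s)\Phi(s'),\qquad f_T(z)=-\Phi(z_1)+\sum_{i=2}^T\psi(z_{i-1},z_i).$$

We use the following facts from [6, Lemmas 1–3].

- **(F1)** The functions $\Psi$ and $\Phi$ are smooth and bounded, and each of their derivatives is bounded.
- **(F2)** We have $f_T(0)-\inf f_T\le12T$, $\|\nabla f_T\|\le23\sqrt T$ and $\|\nabla^2f_T\|\le C$.
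- **(F3)** If $|z_T|<1$, there is an index $j$ with $|z_j|<1$ and $|\partial_jf_T(z)|>1$.

We cannot switch off all of $f_T$ away from the boundary, because the resulting curvature would grow with $T$. We switch off only its last active term. That term is selected by a smooth indicator of the kind used by Arjevani et al. [1] for stochastic gradients. Define

$$A(s)=\Gamma(4|s|-1),\qquad\theta_i(z)=1-\Gamma\Big(\sum_{j\ge i}A(z_j)\Big),$$

$$E(z)=\sum_{i=2}^T\theta_i(z)\big[\psi(z_{i-1},z_i)-\psi(z_{i-1},0)\big],\qquad f(z,t)=f_T(z)-\Gamma(t-1)E(z). \tag{12}$$

The variable $t$ will be the scaled distance from the boundary.

**Lemma 6 (hiding the next direction)**

*(a) The quantities $|E|$, $\|\nabla E\|$ and $\|\nabla^2E\|$ are bounded by an absolute constant.*

*(b) Let $1\le q<T$, and suppose that $|z_j|<\frac14$ for all $j>q$. Put $q'=q+1$ if $|z_q|>\frac12$ and $t<2$, and put $q'=q$ otherwise. Then $\partial_{z_j}f(z,t)=0$ for $j>q'$. Setting these coordinates to zero changes neither $f(z,t)$ nor $\nabla f(z,t)$.*

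**Proof** (a) Since $A\ge0$, we have $(A')^2\le2\|A''\|_\infty A$. Thus $\sum_{j\ge i}A(z_j)$ has a uniformly bounded gradient wherever its value is at most $1$. Its Hessian is diagonal and uniformly bounded. The first two derivatives of $\theta_i$ are therefore bounded independently of $T$. By (F1), each summand of $E$ and its first two derivatives are bounded by an absolute constant.

Summand $i$ and its derivatives vanish unless $|z_{i-1}|>\frac12$ and $|z_j|<\frac12$ for all $j\ge i$. At any point, at most one index $i$ meets this condition.

(b) On the open set where $|z_j|<\frac14$ for all $j>q$, no $\theta_i$ depends on these coordinates, and $\theta_{q+1}=1$. The terms of $f$ with $i\le q$ do not involve them, and the terms with $i\ge q+2$ vanish. The remaining term is

$$\big(1-\Gamma(t-1)\big)\psi(z_q,z_{q+1})+\Gamma(t-1)\psi(z_q,0).$$

It involves no coordinate beyond $z_{q+1}$. If $|z_q|\le\frac12$, it vanishes together with its gradient. If $t\ge2$, it has the same value and gradient as $\psi(z_q,0)$. □

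**Theorem 7 (a large back-off does not help)** *Under (7), for every $\zeta\ge0$,*

$$N^*\ge c\left(\frac{LF}{\varepsilon^2}+\frac F\varepsilon\sqrt{\frac M{\delta+\kappa\varepsilon/L}}\right).$$

*An affine model with one constraint and sufficiently many inputs suffices. The algorithm is slow on plants whose constraint equals the model constraint.*

**Proof** *The plants.* As in [6], we use a random rotation and a map that bounds its argument. Let $R=48\sqrt T$ and $\varrho(s)=\int_0^s(1-\Gamma(y-1))\,dy$. For $x\in\mathbb R^m$, put

$$\Pi(x)=R\,\varrho(\|x\|/R)\,x/\|x\|,\qquad\Pi(0)=0.$$

Then $\Pi(x)=x$ for $\|x\|\le R$, and $R\le\|\Pi(x)\|\le2R$ otherwise. Also $\|D\Pi\|\le1$ and $\|D^2\Pi\|\le C/R$. Let $Q\ge0$ be the radial function with $Q(0)=0$ and $\nabla Q=\Pi/2$.

For a matrix $V$ with orthonormal columns $V_1,\dots,V_T\in\mathbb R^m$, define

$$\hat f(x,t)=f\big(V^\top\Pi(x),t\big)+Q(x).$$

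By (F2) and Lemma 6(a), there is an absolute constant $C_1\ge2$ with $\|\nabla^2\hat f\|\le C_1$ and $|\partial_t\hat f|\le C_1$. Set $r=2C_1\varepsilon/L$, and consider

$$\phi_p(x,w)=\frac{\kappa w}2+2\varepsilon r\,\hat f\Big(\frac xr,\frac wr\Big),\qquad g_p(x,w)=-\kappa w. \tag{13}$$

The model is $\phi_m=\kappa w/2$, $g_m=-\kappa w$. It does not depend on $V$.

B1 holds by the choice of $r$. For small $c_0$ we have $3\kappa/8\le\partial_w\phi_p\le5\kappa/8$, so B3 holds with $d=(0,1)$ for every $\zeta$. Since $\kappa w/2+\Lambda(-\kappa w)^+\ge0$, the gap in B2 is at most $C_2\varepsilon rT$ for an absolute constant $C_2$. Choose $T=\lfloor F/(C_2\varepsilon r)\rfloor$. For small $c_0$, the plant is then in $\mathcal P(L)$, and

$$T\ge2,\qquad T\ge cLF/\varepsilon^2,\qquad Tr\ge cF/\varepsilon. \tag{14}$$

For an input $(x,w)$, write $y=\Pi(x/r)$ and $z=V^\top y$.

*Location of the approximate KKT points.* At such a point, $|\partial_w\phi_p-\lambda\kappa|\le\varepsilon\le\kappa/8$, so $\lambda\ge1/4$. Complementarity gives $w\le4\varepsilon_c/\kappa\le r$. The correction in (12) is therefore switched off, and

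$$\nabla_x\phi_p=2\varepsilon\big[D\Pi(x/r)^\top V\nabla f_T(z)+y/2\big].$$

If $\|x/r\|\ge R$, the bracket has norm at least $24\sqrt T-23\sqrt T\ge1$. If $\|x/r\|<R$ and $|z_T|<1$, take $j$ from (F3). The component of the bracket along $V_j$ is $\partial_jf_T(z)+z_j/2$, whose modulus exceeds $1/2$. Both cases contradict $\|\nabla_x\phi_p\|\le\varepsilon$. Every approximate KKT point thus satisfies

$$w\le r,\qquad|z_T|\ge1. \tag{15}$$

*Directions are learned one at a time.* Choose $V$ uniformly at random, and divide the run into stages. It starts in stage $1$. Stage $q\le T$ ends with its first experiment satisfying

$$|z_q|>\tfrac12,\qquad w<2r. \tag{16}$$

Let $\mathcal G$ be the event that each of the first $N$ experiments, if made in stage $q$, has $|z_j|<\frac14$ for all $j>q$.

To estimate the probability of $\mathcal G$, simulate a run with the same seed and the same rule for stages. Answer each experiment using (13) with $V_j$ replaced by zero for $j>q'$, where $q'$ is the stage of the next experiment. In this simulation, the experiments made before stage $j$, and their number, depend only on the seed and $V_1,\dots,V_{j-1}$.

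Given these data, $V_j$ is uniform on the unit sphere of a subspace of dimension at least $m-T$. Since $\|y\|\le2R$, Chebyshev's inequality gives, for each such experiment,

$$\Pr\big(|V_j^\top y|\ge\tfrac14\big)\le\frac{64R^2}{m-T}.$$

Take $m\ge T+640R^2NT$. By a union bound, the simulation has the property defining $\mathcal G$ with probability at least $0.9$. When it does, Lemma 6(b) and induction show that its first $N$ experiments and answers equal those of the true run. Hence $\Pr(\mathcal G)\ge0.9$.

*Each stage crosses many layers.* Put $H=\delta+3\kappa r$ and $K=\lfloor c_1r\sqrt{M/H}\rfloor$, where $c_1$ is a small absolute constant. For $1\le q\le T$, define

$$\xi_q(x,w)=K\,A(z_q)\,\big(1-\Gamma(w/r-2)\big).$$

For $0\le j<K$, replace the constraint in (13) by

$$g^{q,j}=-\kappa w+H\,\Gamma(\xi_q-j). \tag{17}$$

We have $\|\nabla\xi_q\|\le CK/r$ and $\|\nabla^2\xi_q\|\le CK/r^2$. The added term therefore has Hessian norm at most $CHK^2/r^2$, which is at most $M$ for small $c_1$. The term is nonnegative and vanishes at the origin, so B2 is preserved. It is nonincreasing in $w$, so B3 is preserved. The new plant is thus in $\mathcal P(M)$.

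Its measurements agree with those of (13) where $\xi_q\le j$. Where $\xi_q>j+1$, we have $w<3r$ and $g^{q,j}>H-3\kappa r=\delta$. It is therefore a hazard for layer $j$ of $\xi_q$.

*Counting.* By Lemma 4, the following four events hold together with probability at least $1-0.1-0.1-0.1-0.2>0$:

- the event $\mathcal G$ occurs;
- the run is safe;
- it succeeds within $N$ experiments;
- it skips at most half of these $TK$ layers.

Consider such a run. By (15) and $\mathcal G$, all $T$ stages end within $N$ experiments, so $N\ge T$. Before stage $q$, every experiment has $\xi_q=0$. By (16), the last experiment of stage $q$ has $\xi_q=K$. Each unskipped layer of $\xi_q$ therefore contains an experiment from stage $q$. Different pairs $(q,j)$ give different experiments, so $N\ge TK/2$. Hence

$$N\ge\frac{T(K+1)}3\ge\frac T3\max\Big(1,\ c_1r\sqrt{M/H}\Big).$$

The result follows from (14) and $H\le C(\delta+\kappa\varepsilon/L)$. □

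**Remark 3: What the algorithm may trust.** All plants in Theorems 5 and 7, including the hazards, satisfy both parts of Assumption A4 of [14] with any $\kappa_c<\kappa$. Trusting that assumption does not avoid the lower bounds.

The perturbation in each hazard has slope $O(\sqrt{MH})$. The bounds therefore persist if the algorithm may also trust a Lipschitz bound of $C\sqrt{MH}$ or more on the constraint mismatch. A smaller trusted Lipschitz bound is additional information that these theorems do not cover.

### 4.4 | Matching bounds

**Theorem 8 (experiments versus violation)** *Let $0<L\le M$ and $\delta,\zeta\ge0$, and suppose that (7) holds. For convex models and the plant classes defined by B1–B3,*

$$c\,\mathcal N\le N^*\le C_\Lambda\,\mathcal N,\qquad\mathcal N=\frac{LF}{\varepsilon^2}+\frac F\varepsilon\sqrt{\frac M{\delta+\min(\zeta,\kappa\varepsilon/L)}}.$$

*When $\mathcal N$ is finite, the upper bound is attained by a deterministic algorithm that never exceeds the tolerance on $\mathcal P(M)$.*

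**Proof** Theorem 3 gives the upper bound. Since $S=\min(\delta+\zeta,\ \delta+\kappa\varepsilon/L)$, averaging the bounds of Theorems 5 and 7 gives the lower bound. □

The order is the same for every complementarity tolerance in (7), from $\varepsilon^2/L$ to $\kappa\varepsilon/L$.

## 5 | CASE STUDIES

We apply the bounds to three operating requirements. Condition (7) is assumed, and $\Lambda$ is fixed.

### 5.1 | No interior margin

For $\zeta=0$, Theorem 8 gives

$$N^*\asymp\frac{LF}{\varepsilon^2}+\frac F\varepsilon\sqrt{\frac M\delta}.$$

The first term dominates exactly when $\delta\ge M\varepsilon^2/L^2$. At $\delta=0$ there is no finite bound, even if $M=L$. Thus no modification of the method of [14] can guarantee feasible experiments together with a count that is uniform over this class.

This is consistent with the convergence of feasible-side methods on each fixed plant. Their count must deteriorate as the corridor (11) narrows.

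### 5.2 | Hard constraints with a positive margin

For $\delta=0$ and $\zeta\ge\kappa\varepsilon/L$,

$$N^*\asymp\frac{LF}{\varepsilon^2}+F\sqrt{\frac{LM}\kappa}\;\varepsilon^{-3/2}=\frac{LF}{\varepsilon^2}\left(1+\sqrt{\frac{M\varepsilon}{\kappa L}}\right). \tag{18}$$

Once $\varepsilon\le\kappa L/M$, exact feasibility costs only a constant factor. For larger $\varepsilon$, the second term is unavoidable. Allowing violations up to $\kappa\varepsilon/L$ changes the count by at most a constant factor.

### 5.3 | Guaranteed monotone cost

The scheme of [10] bounds the cost as well as the constraints, so its plant cost never increases. Algorithm 1 allows temporary increases. This difference alone changes the leading term.

**Theorem 9 (cost of monotonicity)** *Under (7), there is an affine model with one input for which the following holds. Suppose that an algorithm has the success property of Definition 2. Suppose also that, on every plant in $\mathcal P(M)$, its successive experiments almost surely have nonincreasing cost. Then $N\ge MF/(256\varepsilon^2)$.*

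**Proof** Use the cost in (11), the model cost $-2\varepsilon x$, and the exactly modeled constraint $g_p\equiv-\zeta-1$. A monotone run never moves left before reaching $X$, and every approximate KKT point has $x>X$.

Let $U$ vanish on $(-\infty,0]$ and satisfy $U''(s)=M\Gamma(Ms/\varepsilon)$. Then $U(s)\ge\frac M2((s-\varepsilon/M)^+)^2$. For rational $y\in[0,X)$, consider the cost

$$\phi^y(x)=-2\varepsilon x+U(x-y).$$

It is at least $-2\varepsilon X-4\varepsilon^2/M\ge-F$, so it defines a plant in $\mathcal P(M)$. It agrees with (11) on $(-\infty,y]$.

Suppose that the run on (11) moves from $x\in[0,X)$ to $x+s$ with $s>64\varepsilon/M$. Choose a rational $y<X$ in $[x,x+s/2]$. With the same seed, the run on $\phi^y$ makes the same move. Its cost changes by at least $-2\varepsilon s+Ms^2/32>0$.

There are countably many choices of $y$, so such moves have probability zero. Reaching $X$ therefore takes at least $XM/(64\varepsilon)=MF/(256\varepsilon^2)$ experiments. □

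Compared with (18), a monotone method needs at least order $M/L$ times as many experiments in the worst case as $\varepsilon\to0$.

## 6 | CONCLUSION

For convex models and noise-free first-order measurements, Theorem 8 determines the worst-case number of experiments for every violation tolerance, up to factors depending on the multiplier bound. Without an interior margin, a positive tolerance is necessary for any uniform bound. With a margin, a conservative curvature bound affects only a lower-order term, unless the cost must also decrease at every experiment.

The construction in Theorem 7 uses many inputs. The optimal count for a fixed small number of inputs, for noisy measurements, and for nonconvex models of unbounded curvature is not settled here.
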